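# The Exact Value of Patch Annotations in Multiple Instance Learning under Arbitrary Tumor Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metastasis detectors for whole-slide images are trained from slide labels, which are cheap, and patch annotations, which are not. Yu, Li, Zhou and Wang (2026) compared the two in a Gaussian mixture with independent patch labels. Real tumors, however, have shapes. We let the tumor map be any stationary random field, with no mixing or Markov assumption, and let the annotations be chosen adaptively. For $n$ patches with features of dimension $1\ll p\ll n$, we find the exact minimax risk of estimating the patch classifier at every annotation budget $\gamma$. The efficiency relative to full annotation is $1-\mathcal E(\gamma)/\mathcal E_{\rm lin}$. Here $\mathcal E(\gamma)$ is the least error with which the slides can be segmented on that budget, and $\mathcal E_{\rm lin}$ is an explicit constant. One procedure attains this efficiency without knowing the law of the tumors, and no procedure that knows the law does better. Consequently, slide labels alone are fully efficient at every signal strength if and only if the tumor map has zero entropy. For non-Gaussian features, we show that reproducing even one fully annotated average requires the same budget as recovering almost every label.

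## 1. Introduction

The spread of breast cancer to the lymph nodes is diagnosed from tissue sections, which are now routinely scanned as whole-slide images (WSIs). A WSI is too large to analyze in one piece, so it is cut into thousands of patches. In multiple instance learning (MIL), the slide is a bag and the patches are its instances. The bag label comes with the diagnosis, whereas patch labels must be drawn by a pathologist. Anyone planning a study must therefore decide how many patch labels to obtain, and which ones.

Yu et al. (2026) gave this question a statistical form. They modeled the patch features by a Gaussian mixture and derived the limit laws of likelihood estimators that use all, none, or a subsample of the patch labels. Their efficiency comparison assumes that the labels within a positive slide are independent. They treat spatial clustering as a misspecification and show that consistency survives it. This leaves open what an annotation is worth once the clustering is put to use.

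Related theory falls into two groups. The first assumes independent units. It includes the efficiency calculations of Efron (1975) and O'Neill (1978), and the labeling designs of Zrnic and Candès (2024) and Setoudehtazangi and McLachlan (2026). The second allows dependent labels of a specified form, with no annotation. Bickel, Ritov and Rydén (1998) treated hidden Markov chains, and Zhang and Weinberger (2022) obtained high-dimensional rates for Markov labels. The closest work is that of Lee, Mukherjee and Mukherjee (2025). They proved root-$n$ consistency under arbitrary label dependence in a spherical Gaussian mixture, and found sharp limits for certain mean-field Ising labels. To our knowledge, the sharp limit was not known for a general planar label field, or for adaptive annotation of such a field.

We solve both problems together. For every stationary tumor map and every budget $\gamma\ge0$, the best attainable efficiency is

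$$
\operatorname{Eff}(\gamma)=1-\frac{\mathcal E(\gamma)}{\mathcal E_{\rm lin}}. \tag{1}
$$

Thus the problem of choosing annotations in order to learn a classifier reduces exactly to the problem of choosing them in order to segment the training slides.

The main obstacle is the lower bound. One answer from the pathologist can change the posterior of arbitrarily many patches, and the questions may depend on all the features. We control this with a rectangle and covariance argument, in the spirit of the Gap-Hamming lower bounds of Chakrabarti and Regev (2012) and Vidick (2012). It is combined with the revelation of a few random labels, a device familiar from Montanari (2008). The upper bound learns the geometry by inverting the noise on small blocks, as in the universal denoiser of Weissman et al. (2005).

Section 2 states the model. Section 3 establishes (1) and relates it to entropy. Section 4 works out examples, and Section 5 relaxes the assumptions on the features. Sections 6 and 7 conclude. The proofs are in the Appendices.

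## 2. The Annotation Problem

Let $Y\in\{0,1\}$ be a bag label and let $A_v\in\{0,1\}$, $v\in\mathbb Z^2$, be patch labels, with $A\equiv0$ when $Y=0$. Their joint law $Q$ is invariant under translations. We assume only that

$$\alpha=P(Y=1)<1,\qquad \tau=P(A_v=1)>0 .$$

In particular, $Q$ need not be ergodic. The model covers slide-specific tumor fractions, stationary random intensity fields, Ising fields at any temperature, and random unions of shapes.

We observe $N$ independent slides, each the restriction of $Q$ to an $m\times m$ square. There are $n=Nm^2$ patches in total. Given all labels, the features are independent with $X_v\sim N(\mu_{A_v},\Sigma)$ in $\mathbb R^p$. As in Yu et al. (2026), the parameters $\mu_0$, $\mu_1$ and $\Sigma$ are all unknown. The optimal patch classifier ranks patches by $\beta^\top X$, where

$$\beta=\Sigma^{-1}(\mu_1-\mu_0).$$

The signal strength is $\Delta=(\beta^\top\Sigma\beta)^{1/2}$. We use the loss

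$$L=\frac np\,(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta).$$

Apart from the intercept and one coordinate, this quadratic form determines the excess classification error to leading order (Efron, 1975).

A *design* sees all bag labels, all features and an independent random seed. It then requests patch labels one at a time, and each request may depend on the earlier answers. Its *cost* is the expected fraction of patches requested. We write $O$ for everything it has seen when it stops. Its *segmentation error* is the average of $E\operatorname{Var}(A_v\mid O)$ over the patches.

## 3. Methodology

### 3.1 The Segmentation Error

Suppose for the moment that all parameters are known. The features then reduce to scalar scores $T_v=\Delta A_v+\xi_v$, with independent standard normal $\xi_v$. Let $\mathcal E_m(\gamma)$ be the infimum of the segmentation error over designs of cost at most $\gamma$ on one $m\times m$ slide. By Lemma 1 in Appendix A, the limit

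$$\mathcal E(\gamma)=\lim_{m\to\infty}\mathcal E_m(\gamma)=\inf_m\mathcal E_m(\gamma)$$

exists and is convex and nonincreasing in $\gamma$. It depends on $Q$ and $\Delta$, but not on $p$.

The best affine predictor of $A_v$ from its own score $T_v$ has mean squared error

$$\mathcal E_{\rm lin}=\frac{\tau(1-\tau)}{1+\Delta^2\tau(1-\tau)} .$$

That predictor does not vanish on negative slides, so it differs from the conditional mean. Hence $\mathcal E(\gamma)\le\mathcal E_1(0)<\mathcal E_{\rm lin}$.

### 3.2 A Lower Bound for All Designs

Fix $Q$, $\Delta>0$ and $\gamma\in[0,1]$. Let $N,m,p\to\infty$ with $p/n\to0$, at otherwise arbitrary rates. Define

$$\Theta_n=\big\{(\mu_0,\mu_1,\Sigma):\ \Delta^2-\sqrt{p/n}\le\beta^\top\Sigma\beta\le\Delta^2\big\}.$$

**Theorem 1.** *Consider any designs that request at most $\gamma n$ labels, and any estimators. Both may depend on $Q$ and $\Delta$. For every $c>0$,*

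$$\liminf\ \sup_{\Theta_n}E\min(L,c)\ \ge\ \frac1{\mathcal E_{\rm lin}-\mathcal E(\gamma)+40/c}.$$

The proof is in Appendix B. The truncation at $c$ shows that the bound is not caused by rare large errors.

### 3.3 A Segmentation-based Estimator

We next construct a procedure that attains the bound. On a $b\times b$ block, a design amounts to drawing one of finitely many decision trees, with probabilities that depend on $(Y,T)$. Call the design *elementary* if these probabilities are rational step functions, constant on finitely many boxes with rational or infinite endpoints. List the elementary designs for all $b$ as $\mathsf d_1,\mathsf d_2,\ldots$, where $\mathsf d_1$ is the empty design on one patch.

Fix an integer $K\ge3$. Split the slides at random into two pilot groups of size $\lfloor N/K\rfloor$ and a main group.

**Step 1 (direction).** In the first pilot group, let $\bar X_+$ and $\bar X_-$ be the feature means over positive and negative slides. Let $\tilde\Sigma$ be the sample covariance over negative slides. Put $\tilde\beta=\tilde\Sigma^{-1}(\bar X_+-\bar X_-)$.

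**Step 2 (geometry).** Standardize $\tilde\beta^\top X$ by its mean and standard deviation over the negative slides of the second pilot group. Write the result as $T=\hat u^\top X-\hat u_0$. Put $\hat\Delta=(\overline{T^2}-1)/\overline T$, with averages over the positive slides of that group. Estimate the law $Q_b$ of the labels of a block by averaging

$$
\mathbf 1\{Y=y\}\prod_v(T_v/\hat\Delta)^{a_v}(1-T_v/\hat\Delta)^{1-a_v} \tag{2}
$$

over the disjoint blocks of that group, for each pattern $(y,a)$, and projecting onto the probability simplex.

**Step 3 (annotation).** Under the estimated model, consider those of $\mathsf d_1,\ldots,\mathsf d_K$ that are empty or cost at most $\gamma-1/K$. Choose the one with least segmentation error. Tile the main group by its blocks, discard the margins, and run the design independently on each block. Stop requesting labels if the budget runs out. Let $\hat\eta_v$ be the posterior mean of $A_v$ given the observations in its block, computed under the estimated model. Set it to zero where it is undefined.

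**Step 4 (regression).** Regress $X_v$ on $(1,T_v,\hat\eta_v)$ by least squares over the main group. Let $\hat g\in\mathbb R^p$ be the coefficient of $\hat\eta_v$, and output

$$\hat\beta=\hat\Delta\,\hat u+\tilde\Sigma^{-1}\hat g .$$

**Theorem 2.** *There is a sequence $K=K_n\to\infty$, depending only on $(N,m,p)$ and $\gamma$, such that for every $Q$, every $\Delta>0$ and every $\epsilon>0$,*

$$\sup_{\Theta_n}P\Big\{L>\frac1{\mathcal E_{\rm lin}-\mathcal E(\gamma)}+\epsilon\Big\}\to0 .$$

The proof is in Appendix C. Letting $c\to\infty$ in Theorem 1, we find that the asymptotic minimax value of $L$ is exactly $1/\{\mathcal E_{\rm lin}-\mathcal E(\gamma)\}$. At $\gamma=1$ this equals $1/\mathcal E_{\rm lin}$, which is the constant of Efron (1975) for fully labeled discriminant analysis. The ratio of the two values is (1). At $\gamma=0$ the procedure uses bag labels only.

The lower bound allows $Q$ to be known, whereas the procedure does not use it. Ignorance of the tumor geometry therefore costs nothing to first order.

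### 3.4 When Bag Labels Suffice

Let $H$ denote entropy in bits on an $m\times m$ slide, and define

$$h=\lim_m m^{-2}H(A),\qquad \mathcal H=\lim_m m^{-2}H(A\mid Y,T).$$

Both limits exist by subadditivity. The first is the entropy of the tumor map per patch. The second is the entropy that remains after the features have been seen.

**Theorem 3.** *For every $Q$, $\Delta>0$ and $\gamma>0$,*

$$
\tfrac14(\mathcal H-\gamma)_+^2\le\mathcal E(\gamma)\le\frac{\mathcal H}{4\gamma},
\qquad
\mathcal E(0)\le\frac{2h\log 2}{\Delta^2}. \tag{3}
$$

*Consequently:*

1. *$\operatorname{Eff}(\gamma)=1$ requires $\gamma\ge\mathcal H$.*
2. *$\operatorname{Eff}(\gamma)=1$ for all $\gamma>0$ if and only if $\mathcal H=0$.*
3. *$\operatorname{Eff}(0)=1$ for all $\Delta>0$ if and only if $h=0$.*

The proof is in Appendix D. The idea that a zero-entropy signal can be filtered perfectly from independent noise goes back to Furstenberg (1967). Formula (1) turns it into a statement about learning.

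Yu et al. (2026) observed that missing labels cost little when individual patches are easy to classify. By Theorem 3, they also cost little when the tumor map is simple to describe. For a zero-entropy map this holds however hard the individual patches are.

## 4. Analytical Studies

The first two studies have the same one-patch distribution. For numerical values we take $\alpha=0.36$ and a tumor fraction of $\pi=0.06$ in positive slides, as in the simulations of Yu et al. (2026). We also take $\Delta=1$. Then $\tau=0.0216$ and $\mathcal E_{\rm lin}\approx0.0207$.

**Study 1 (independent labels).** Let the labels in a positive slide be independent Bernoulli$(\pi)$, and put $\eta=P(A_v=1\mid Y,T_v)$. An annotation removes only the variance $\eta(1-\eta)$ of its own patch. The optimal design therefore requests the patches with $\eta$ closest to $1/2$. Full efficiency requires $\gamma\ge\alpha$, that is, every patch of every positive slide. Moreover,

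$$\mathcal E(0)=\tau-E\eta^2\ge\tau-\alpha\pi^2e^{\Delta^2}/(1-\pi).$$

For the values above, $\operatorname{Eff}(0)<14\%$.

**Study 2 (contiguous labels).** Divide a positive slide into $s\times s$ cells by a uniformly shifted grid, and give each cell an independent Bernoulli$(\pi)$ label. The shift is identified as $m\to\infty$, because adjacent scores are correlated exactly when they share a cell. Given the shift, each cell behaves like one patch with signal strength $s\Delta$. Full efficiency now holds exactly when $\gamma\ge\alpha/s^2$. The arithmetic–geometric mean inequality gives

$$\mathcal E(0)\le\tfrac12\alpha\sqrt{\pi(1-\pi)}\,e^{-s^2\Delta^2/8}.$$

For $s=8$, we obtain $\operatorname{Eff}(0)>99.9\%$. An analysis based on independent labels can thus greatly overstate the value of annotation.

**Study 3 (arbitrary shapes).** Let $\varrho$ be the probability that two horizontally adjacent patches have different labels, and let $H_2$ be the binary entropy function. The chain rule gives $h\le H_2(\varrho)$. Hence, whatever the shapes are,

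$$\operatorname{Eff}(0)\ge1-\frac{2H_2(\varrho)\log2}{\Delta^2\,\mathcal E_{\rm lin}} .$$

## 5. Robustness Analysis

### 5.1 Non-Gaussian Features and a Single Parameter

Formula (1) concerns many coordinates at once. One might hope that a design aimed at a single parameter could match full annotation without segmenting the slides. Under a nondegeneracy condition, it cannot.

Let the bag labels and the $n$ patch labels have any joint law. Given the labels, let the features be independent with arbitrary distributions $F_0$ and $F_1$. Let $\mathcal E^{(n)}(\gamma)$ be the infimum of the segmentation error at cost at most $\gamma$. Consider a fully annotated average

$$\hat\theta^{\rm ins}=n^{-1}\sum_v\phi_{A_v}(X_v).$$

Every asymptotically linear supervised estimator has this form to first order. Let $\Lambda^{(n)}(\gamma)$ be the infimum of $nE(\hat\theta-\hat\theta^{\rm ins})^2$ over designs of cost at most $\gamma$ and estimators $\hat\theta$. Both may use full knowledge of the model. Put $d=\phi_1-\phi_0$.

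**Theorem 4.** *Suppose that $\int d^4\,dF_k\le C_0$ for $k=0,1$. Suppose also that, given the likelihood ratio of $X$, the variable $d(X)$ has a density bounded by $C_0$. Then there is a constant $C_1$, depending only on $C_0$, such that for all $n$, $\gamma\ge0$ and $\delta,\epsilon\in(0,1)$,*

$$
\Lambda^{(n)}(\gamma+\delta)\le\frac{\{C_0\,\mathcal E^{(n)}(\gamma)\}^{1/2}}{\delta},
\qquad
\mathcal E^{(n)}(\gamma+\delta)\le\frac{\Lambda^{(n)}(\gamma)}{\epsilon}+\frac{C_1}{\delta\log(1/\epsilon)} .
$$

*In particular, a budget of $\gamma+o(1)$ suffices to reproduce $\hat\theta^{\rm ins}$ with mean squared error $o(1/n)$ if and only if a budget of $\gamma+o(1)$ suffices to make the segmentation error vanish.*

The proof is in Appendix E. In the Gaussian model with fixed $p\ge2$, the conditions hold whenever $d$ is affine and is not a function of $\beta^\top X$. The budget needed for full efficiency is therefore not an artifact of normality or of large $p$.

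### 5.2 Dependent Features and Rare Positives

Our last result is a finite-sample counterpart of Theorem 3 for the direction of $\mu_1-\mu_0$. Fix any label vector $a\in\{0,1\}^n$ with $k=n\bar a(1-\bar a)>0$. When positives are rare, $k$ is close to their number.

Let $X_v\sim F_{a_v}$, where $F_j$ has mean $\mu_j$ and total variance at most $\sigma^2$. The dimension is arbitrary. Assume that the patches split into $\chi$ known classes, with independent features within each class. Dependence of range $R$ is covered by $\chi=(R+1)^2$. Assume also that we have a detector $u(x)\in[0,1]$ whose class means differ by an unknown $\kappa=\int u\,dF_1-\int u\,dF_0>0$. Choose code lengths $\ell(a')$ with $\sum_{a'}e^{-\ell(a')}\le1$.

Scan each class in a fixed order. An expert $(a',c_0,c_1)$, with $c_0,c_1\in\{0,1/n,\ldots,1\}$, predicts $u(X_v)$ by $c_{a'_v}$. Give it the weight

$$\exp\Big\{-\ell(a')-\tfrac12\sum_{v'}\big(c_{a'_{v'}}-u(X_{v'})\big)^2\Big\},$$

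where $v'$ runs over the earlier patches of the class. Let $w_v$ be the weighted mean prediction, and put $\hat D=\sum_v(w_v-\bar w)X_v$. This is the standard exponentially weighted forecaster (Cesa-Bianchi and Lugosi, 2006), and it uses no annotation.

**Theorem 5.** *Let $\hat\mu_1^{\rm ins}$ and $\hat\mu_0^{\rm ins}$ be the fully annotated class means, and let*

$$\varepsilon^2=\chi\{2\ell(a)+4\log(n+1)+1\}/(\kappa^2k).$$

*Then*

$$\hat D/(\kappa k)=(\hat\mu_1^{\rm ins}-\hat\mu_0^{\rm ins})+r_1(\mu_1-\mu_0)+r_2,$$

*where the scalar $r_1$ and the vector $r_2$ satisfy $Er_1^2\le\varepsilon^2$ and $E\|r_2\|\le2\sqrt\chi\,\varepsilon\,\sigma/\sqrt k$.*

The proof is in Appendix E. The term $r_1$ only rescales the target, and $\sigma/\sqrt k$ is the scale of the supervised error. For fixed $\chi$, the remaining error is negligible on that scale once $\ell(a)+\log n=o(\kappa^2k)$. This condition involves neither the dimension nor the proportion of positives.

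For example, let $m$ be a power of two and encode each positive slide by its quadtree, with three symbols per node. Then $\ell(a)\le(N_++4B\log_2m)\log3$, where $N_+$ counts the positive slides and $B$ is the total length of the tumor boundaries.

## 6. Concluding Remarks

Three limitations should be noted. First, the exact formula assumes conditionally independent Gaussian features and $1\ll p\ll n$. Outside that setting, Section 5 identifies the critical budget and gives error bounds, but not the whole efficiency curve. Second, the estimator of Section 3.3 lets its block size grow very slowly. It establishes attainability, and we have not tested it on data. Third, $\mathcal E(\gamma)$ has no closed form for a general $Q$. Computing good designs for realistic shape models remains a separate problem.

## 7. Significance Statement

Patch annotation is a major cost in building metastasis detectors. We determine what a given amount of it is worth when tumors have arbitrary stationary spatial structure. Its value for training a classifier is governed by how much it improves the segmentation of the training slides. For geometrically simple tumors, slide diagnoses alone carry almost all the information in a full annotation.

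## Appendix A. Two Lemmas

**Lemma 1.** *The function $\mathcal E_m(\gamma)$ is convex and nonincreasing in $\gamma\ge0$, and nonincreasing in $\Delta$. It converges to $\inf_m\mathcal E_m(\gamma)$. Any design of cost at most $\gamma$ on all $N$ slides has segmentation error at least $\mathcal E_m(\gamma)$.*

*Proof.* Monotonicity in $\gamma$ is clear. Convexity follows by letting the seed choose between two designs. Scores with a smaller $\Delta$ can be simulated by rescaling and adding noise, which gives monotonicity in $\Delta$.

Tile a slide of side $m'$ by squares of side $m$. The uncovered fraction is at most $2m/m'$, and each variance is at most $1/4$. By stationarity, $\mathcal E_{m'}(\gamma)\le\mathcal E_m(\gamma)+m/m'$. This gives the limit.

For the last claim, fix slide $i$ and treat the complete data of the other slides as part of the seed. The joint design becomes a one-slide design of some cost $\gamma_i$, and its error on that slide does not increase. The $\gamma_i$ average to at most $\gamma$, so convexity finishes the proof. ∎

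The limit $\mathcal E$ is convex, and hence continuous at every $\gamma>0$.

The next lemma applies to any label vector $A\in\{0,1\}^n$. Suppose that designs see a pair $(W,Z)$, and that $A$ and $Z$ are independent given $W$. Let $\mathcal E^{(n)}$ be the corresponding least segmentation error. For a design of cost at most $\gamma$, let $\omega\in\{0,1,*\}^n$ record the requested labels, with $*$ at the other patches. Put

$$\mathcal G=\sigma(W,\omega),\qquad \eta=E(A\mid O),\qquad e=A-\eta .$$

**Lemma 2.**

*(a) Given $\mathcal G$, the vector $A$ is independent of $Z$ and the seed. In particular, $\eta=E(A\mid\mathcal G)$.*

*(b) Let $S$ be a $\mathcal G$-measurable positive semidefinite $n\times n$ matrix. Let $J$ be the number of its eigenvalues below $\lambda>0$. Then for every $\delta\in(0,1]$,*

$$E(e^\top Se)\ge\lambda\{n\,\mathcal E^{(n)}(\gamma+\delta)-EJ/\delta\}.$$

*Proof.* (a) Fix a record $\omega_0$. The event $\{\omega=\omega_0\}$ is the intersection of two events. The first is that $A$ agrees with $\omega_0$ wherever $\omega_0\ne*$. The second is that the design, when answered according to $\omega_0$, requests exactly those patches. Given $W$, the first depends only on $A$, and the second only on $Z$ and the seed. Conditioning on such a product event preserves independence. Finally, $O$ carries the same information as $(W,Z,\omega)$ and the seed.

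(b) Let $\Pi$ be the projection onto the eigenvectors with eigenvalues below $\lambda$. Then $e^\top Se\ge\lambda\|(I-\Pi)e\|^2$.

Extend the design by also requesting each label independently with probability $\delta$. Let $R$ be the diagonal matrix of these indicators. The extended design costs at most $\gamma+\delta$, and it can compute $\hat A=\eta+\Pi Re/\delta$. We have the orthogonal decomposition

$$A-\hat A=(I-\Pi)e+\Pi(I-R/\delta)e .$$

The second term has expected squared norm

$$\frac{1-\delta}{\delta}\,E\sum_v\Pi_{vv}e_v^2\le \frac{EJ}{\delta}.$$

Hence $n\,\mathcal E^{(n)}(\gamma+\delta)\le E\|(I-\Pi)e\|^2+EJ/\delta$. ∎

## Appendix B. Proof of Theorem 1

**A least favorable family.** Let $t$ range over the cube $[-w,w]^{p-1}$, where $w^2=c/(4n)$. Then $\|t\|^2\le cp/(4n)$. Put $\Delta_0^2=\Delta^2-cp/(4n)$. Define $X_v=(T_v,V_v)$ by

$$T_v=\Delta_0A_v+\xi_v,\qquad U_v=A_v-\tau-\rho(T_v-\Delta_0\tau),\qquad V_v=tU_v+\zeta_v ,$$

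where $(\xi_v,\zeta_v)\sim N(0,I_p)$ independently. The constant $\rho$ is the slope of the best affine predictor of $A_v$ from $T_v$. Thus $\nu=EU_v^2\to\mathcal E_{\rm lin}$.

Given $A_v$, the vector $(T_v,V_v+\rho tT_v)$ is Gaussian with identity covariance, and its two class means differ by $(\Delta_0,t)$. So this is a model of Section 2, with

$$\beta=(\Delta_0+\rho\|t\|^2,\ t),\qquad \beta^\top\Sigma\beta=\Delta_0^2+\|t\|^2,\qquad \|\Sigma-I\|_{\rm op}=O(\sqrt{p/n}).$$

For large $n$ the whole family lies in $\Theta_n$. Let $\hat t$ be the projection onto the cube of the last $p-1$ coordinates of $\hat\beta$. The squared diameter of the cube is at most $cp/n$, so

$$
(n/p)\|\hat t-t\|^2\le\{1+o(1)\}\min(L,c). \tag{4}
$$

**The Fisher information.** The complete-data score for $t$ is $\sum_vU_v\zeta_v$. The observed score is its conditional expectation given $O$. Let $I(t)$ be the information matrix of $O$.

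Fix $t$, and choose an orthonormal basis of $\mathbb R^{p-1}$ such that $t$ is a multiple of the first basis vector. Let $W$ consist of the bag labels, all $T_v$, and the first coordinates of all $V_v$. The other $q=p-2$ coordinates form vectors $Z_1,\ldots,Z_q\in\mathbb R^n$. These are observed, standard Gaussian, and independent of $(A,W)$. Thus Lemma 2 applies.

The first coordinate contributes at most $n\nu$ to $\operatorname{tr}I(t)$. Since $U-E(U\mid O)=e$, the coordinate of $Z_l$ contributes $n\nu-E(e^\top Z_l)^2$. By Lemma 2(a),

$$
\operatorname{tr}I(t)\le(p-1)n\nu-q\,E(e^\top Se),\qquad S=\frac1q\sum_{l=1}^qE(Z_lZ_l^\top\mid\mathcal G). \tag{5}
$$

The signal strength at $t$ is at most $\Delta$, so Lemma 1 gives $\mathcal E^{(n)}\ge\mathcal E$.

If $\gamma=0$, then $S=I$ and $E(e^\top Se)\ge n\mathcal E(0)$.

Now let $\gamma>0$. Let $\mathcal D$ be the Kullback–Leibler divergence of the law of $Z=(Z_1,\ldots,Z_q)$ given $\mathcal G$ from the standard Gaussian law. Its expectation is the mutual information between $Z$ and $\omega$ given $W$. Since $\omega$ takes at most $3^n$ values, $E\mathcal D\le n\log3$.

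The divergence of the same conditional law from $N(0,S)^{\otimes q}$ is nonnegative. Writing $\lambda_i$ for the eigenvalues of $S$, we obtain

$$\mathcal D\ge\frac q2\sum_{i=1}^n(\lambda_i-1-\log\lambda_i).$$

Every summand is nonnegative, and it is at least $\epsilon^2/2$ when $\lambda_i<1-\epsilon$. The number $J$ of such eigenvalues therefore satisfies $EJ\le5n/(q\epsilon^2)$. Apply Lemma 2(b) with $\epsilon=\delta=q^{-1/4}$ and $\lambda=1-\epsilon$. This gives

$$E(e^\top Se)\ge n\{\mathcal E(\gamma+q^{-1/4})-6q^{-1/4}\}=n\{\mathcal E(\gamma)-o(1)\}.$$

In both cases (5) yields, uniformly in $t$,

$$
\operatorname{tr}I(t)\le np\{\mathcal E_{\rm lin}-\mathcal E(\gamma)+o(1)\}. \tag{6}
$$

**Conclusion.** Give the coordinates of $t$ independent squared-cosine priors on $[-w,w]$. Each prior has Fisher information below $10/w^2=40n/c$. The observed likelihood is a finite Gaussian mixture multiplied by a factor free of $t$, so it is smooth. The van Trees inequality (Gill and Levit, 1995) gives

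$$E(\hat t_l-t_l)^2\ge\{EI_{ll}(t)+40n/c\}^{-1},$$

where the expectations include the prior. Summing over $l$ and using Jensen's inequality,

$$E\|\hat t-t\|^2\ge\frac{(p-1)^2}{E\operatorname{tr}I(t)+40n(p-1)/c}.$$

Together with (4) and (6), this proves the theorem. ∎

## Appendix C. Proof of Theorem 2

**Elementary designs suffice.** Write $\operatorname{err}(\mathsf d)$ for the segmentation error of a block design. Its cost and error are continuous in $(Q_b,\Delta)$, because the joint law of labels and observations is continuous in total variation.

Both quantities are also integrals of the tree probabilities against bounded functions of $(Y,T)$. The tree probabilities can be approximated in $L^1$ by rational step functions. If $\gamma>0$, mixing first with the empty design makes the cost strictly less than $\gamma$, at an arbitrarily small increase in error. Hence $\mathcal E(\gamma)$ is the infimum of the error over elementary designs that are empty or cost less than $\gamma$.

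Let $\mathcal E^{[K]}$ be the least error among those of $\mathsf d_1,\ldots,\mathsf d_K$ that are empty or cost at most $\gamma-2/K$. It follows that

$$
\limsup\mathcal E^{[K_n]}(Q,\Delta_n)\le\mathcal E(\gamma)\quad\text{whenever }K_n\to\infty,\ \Delta_n\to\Delta. \tag{7}
$$

**Reduction to fixed $K$.** For fixed $K$ we will show that

$$
P\Big\{L>\frac1{(1-2/K)(\mathcal E_{\rm lin}-\mathcal E^{[K]})}+\frac1K\Big\}\to0, \tag{8}
$$

with $\mathcal E_{\rm lin}$ and $\mathcal E^{[K]}$ evaluated at the true model. The convergence will be uniform over all models with $\tau\ge1/K$, $1-\alpha\ge1/K$ and signal strength in $[1/K,K]$. We can then let $K_n\to\infty$ so slowly that the supremum of these probabilities still tends to zero. The theorem then follows from (7).

It suffices to prove (8) along an arbitrary sequence of such models. By compactness, we may assume that the signal strength and the finitely many block laws involved converge. Below, $\Delta$, $Q_b$, $\mathcal E_{\rm lin}$ and $\operatorname{err}$ refer to the limit. The slides are independent and $N\to\infty$, so the block frequencies in each group converge in probability to $Q_b$.

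The procedure is affine equivariant and $L$ is invariant. We may therefore take $\mu_0=0$, $\Sigma=I$ and $\mu_1=\beta$.

**The pilot steps.** The standard bound for Gaussian sample covariances gives $\|\tilde\Sigma-I\|_{\rm op}=O_p(\sqrt{p/n})$ (Vershynin, 2018, Theorem 4.6.1). Also $\bar X_+-\bar X_-=\pi_1\beta+O_p(\sqrt{p/n})$ in norm. Here $\pi_1$ is the realized tumor fraction in the positive slides of the first group, and it has a positive limit. Put $u=\tilde\beta/\|\tilde\beta\|$. Then

$$\beta=\Delta_uu+\beta^\perp,\qquad u^\top\beta^\perp=0,\qquad\|\beta^\perp\|=O_p(\sqrt{p/n}),\qquad\Delta_u\to_p\Delta .$$

Condition on the first group and on all labels. On the other patches, the variables $u^\top X_v$ are independent $N(\Delta_uA_v,1)$. Hence $\hat u=\{1+O_p(n^{-1/2})\}u$ and $\hat u_0=O_p(n^{-1/2})$. With $\pi_2$ the corresponding tumor fraction in the second group,

$$\overline T=\pi_2\Delta_u+O_p(n^{-1/2}),\qquad\overline{T^2}-1=\pi_2\Delta_u^2+O_p(n^{-1/2}).$$

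The fraction $\pi_2$ cancels in the ratio, so $\hat\Delta=\Delta_u+O_p(n^{-1/2})$.

If $T_v/\hat\Delta$ is replaced by $u^\top X_v/\Delta_u$, the conditional mean of (2) is exactly the indicator of the pattern $(y,a)$. Since (2) is a polynomial of fixed degree, this replacement changes its average by $o_p(1)$. By Chebyshev's inequality, each estimated block law is consistent.

The estimated costs and errors of $\mathsf d_1,\ldots,\mathsf d_K$ are therefore consistent. The selected design $\hat{\mathsf d}$ satisfies

$$
\operatorname{err}(\hat{\mathsf d})\le\mathcal E^{[K]}+o_p(1). \tag{9}
$$

It is either empty or has true cost at most $\gamma-1/K+o_p(1)$. By the law of large numbers, the budget constraint interrupts it with probability tending to zero.

**The regression.** Let $n'$ be the number of patches used in the main group, so that $n'/n\to1-2/K$. Let $r$ be the residual vector from regressing $\hat\eta$ on $(1,T)$.

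In the limit model, let $\eta_v$ be the true posterior mean within the block. The error $A_v-\eta_v$ is orthogonal to $1$, $T_v$ and $\eta_v$. Hence $\eta_v$ and $A_v$ have the same affine projection $\lambda(T_v)$. Averaged over the block,

$$E\{\eta_v-\lambda(T_v)\}^2=E[\{\eta_v-\lambda(T_v)\}A_v]=\mathcal E_{\rm lin}-\operatorname{err}(\mathsf d).$$

The plug-in posterior mean is bounded and converges to $\eta_v$ almost everywhere under the limit model. Given the pilots and the labels, the blocks are independent and have bounded moments. The law of large numbers, applied to each of the $K$ designs, gives

$$
\frac{\|r\|^2}{n'}=\mathcal E_{\rm lin}-\operatorname{err}(\hat{\mathsf d})+o_p(1),\qquad
\frac{r^\top A}{n'}=\mathcal E_{\rm lin}-\operatorname{err}(\hat{\mathsf d})+o_p(1). \tag{10}
$$

The common leading term is at least $\mathcal E_{\rm lin}-\mathcal E_1(0)>0$.

Now write

$$X_v=(u^\top X_v)u+A_v\beta^\perp+\zeta_v .$$

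Given the pilots, the $\zeta_v$ are independent $N(0,I-uu^\top)$ vectors. They are independent of the labels, scores and seeds, and hence of $r$. Since $u^\top X_v$ is an affine function of $T_v$,

$$\hat g=\frac{r^\top A}{\|r\|^2}\,\beta^\perp+G,\qquad G=\frac{\sum_vr_v\zeta_v}{\|r\|^2}.$$

Conditionally, $\|r\|^2\|G\|^2$ has the $\chi^2_{p-1}$ distribution. Finally,

$$\hat\beta-\beta=G+(\hat\Delta\hat u-\Delta_uu)+(\tilde\Sigma^{-1}-I)\hat g+\Big(\frac{r^\top A}{\|r\|^2}-1\Big)\beta^\perp .$$

The last three terms have norms $O_p(n^{-1/2})$, $O_p(p/n)$ and $o_p(\sqrt{p/n})$. Since $p\to\infty$ and $p/n\to0$, all three are $o_p(\sqrt{p/n})$. Thus $L=n/\|r\|^2+o_p(1)$, and (8) follows from (9) and (10). ∎

## Appendix D. Proof of Theorem 3

Write $\mathcal H_m=m^{-2}H(A\mid Y,T)$. We use the standard bounds

$$4x(1-x)\le H_2(x)\le2\sqrt{x(1-x)} .$$

**The lower bound.** Take a design of cost at most $\gamma$ and error $\mathcal E'$. Given $(Y,T)$ and the seed, its possible answer strings form a binary prefix code. Their conditional entropy is at most their expected length, which is at most $\gamma m^2$. Therefore

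$$\mathcal H_m\le\gamma+m^{-2}\sum_vH(A_v\mid O)\le\gamma+2\sqrt{\mathcal E'} .$$

Take the infimum over designs and let $m\to\infty$.

**The upper bound for $\gamma>0$.** We may assume $\mathcal H_m>0$. Put $z=\mathcal H_m/(4\gamma)$. Scan the patches, and request a label exactly when its current posterior variance exceeds $z$. Each answer has conditional entropy at least $4z$, and all the answers together have entropy at most $m^2\mathcal H_m$ given $(Y,T)$. By the chain rule, the cost is at most $\mathcal H_m/(4z)=\gamma$. Just after a patch is scanned its posterior variance is at most $z$, and the expected variance cannot increase later. Hence $\mathcal E_m(\gamma)\le z$.

**The upper bound for $\gamma=0$.** By the identity of Guo, Shamai and Verdú (2005), applied conditionally on $Y$, the mutual information in nats is

$$I(A;T\mid Y)=\frac12\int_0^{\Delta^2}E\|A-E(A\mid Y,\sqrt sA+\xi)\|^2\,ds .$$

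The integrand is nonincreasing in $s$, so the right side is at least $\Delta^2m^2\mathcal E_m(0)/2$. The left side is at most $H(A)\log2$. This completes the proof of (3).

Statements 1 and 2, and the sufficiency in statement 3, follow from (1) and (3). For the necessity, the Gaussian capacity bound gives $h-\mathcal H\le\frac12\log_2(1+\Delta^2/4)$. If $h>0$, then $\mathcal H>0$ for small $\Delta$, and so $\mathcal E(0)\ge\mathcal E(\mathcal H/2)>0$. ∎

## Appendix E. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Take a design of cost at most $\gamma$ and error $\mathcal E'$. In addition, request each label with an independent Bernoulli$(\delta)$ indicator $R_v$. Use the augmented inverse probability estimator (Robins, Rotnitzky and Zhao, 1994),

$$\hat\theta=n^{-1}\sum_v\big[\phi_0(X_v)+(\eta_v+R_ve_v/\delta)\,d(X_v)\big].$$

The variables $R_v/\delta-1$ are independent and centered. Since $|e_v|\le1$, the Cauchy–Schwarz inequality gives

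$$nE(\hat\theta-\hat\theta^{\rm ins})^2\le\frac1{n\delta}\sum_vE\{e_v^2d(X_v)^2\}\le\frac{(C_0\mathcal E')^{1/2}}{\delta}.$$

This proves the first inequality.

For the second, let $W$ consist of the bag labels and the likelihood ratios of all patches, and let $Z$ consist of all features. By sufficiency, $A$ and $Z$ are independent given $W$, and the features are mutually independent given $W$. Put $D=(d(X_v))_v$ and $S=E(DD^\top\mid\mathcal G)$. For any design of cost at most $\gamma$ and any estimator, Lemma 2(a) gives

$$
nE(\hat\theta-\hat\theta^{\rm ins})^2\ge nE\operatorname{Var}(\hat\theta^{\rm ins}\mid O)=n^{-1}E(e^\top D)^2=n^{-1}E(e^\top Se). \tag{11}
$$

Given $W$, the density of $D$ is at most $C_0^n$. Given $\mathcal G$, it is therefore at most $C_0^n/P(\omega\mid W)$. Hence the conditional differential entropy of $D$ has expectation at least $-n\log(3C_0)$.

The Gaussian law maximizes entropy for given second moments, so this entropy is at most $\frac12\log\det(18S)$. Thus

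$$E\log\det S\ge-n\log(162\,C_0^2).$$

Let $J$ count the eigenvalues of $S$ below $\epsilon$. Then $\log\det S\le\operatorname{tr}S-J\log(1/\epsilon)$, and $E\operatorname{tr}S\le n\sqrt{C_0}$. It follows that

$$EJ\le\frac{C_1n}{\log(1/\epsilon)},\qquad C_1=\sqrt{C_0}+\log(162\,C_0^2).$$

Lemma 2(b) with $\lambda=\epsilon$, combined with (11), gives the second inequality. The final assertion follows by letting $\epsilon$ and $\delta$ tend to zero sufficiently slowly, with $\delta\log(1/\epsilon)\to\infty$. ∎

**Proof of Theorem 5.** For $z\in[0,1]$, the map $x\mapsto e^{-(x-z)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, scanning patch $v$ multiplies the total weight by at most $\exp[-\{w_v-u(X_v)\}^2/2]$. The initial total weight is at most $(n+1)^2$. Comparing the final total with the weight of the expert $(a,c_0,c_1)$ gives, within each class,

$$\sum_v\{w_v-u(X_v)\}^2\le\sum_v\{c_{a_v}-u(X_v)\}^2+2\ell(a)+4\log(n+1).$$

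Choose $c_j$ within $1/n$ of $\int u\,dF_j$, and put $f_v=w_v-Eu(X_v)$. The prediction $w_v$ is independent of $X_v$. Taking expectations, the variances of $u(X_v)$ cancel, and within each class

$$E\sum_vf_v^2\le\Gamma:=2\ell(a)+4\log(n+1)+1 .$$

Over all classes, $E\|f\|^2\le\chi\Gamma$.

Write $X_v=\mu_{a_v}+\xi_v$. Since $w_v-\bar w=\kappa(a_v-\bar a)+(f_v-\bar f)$, the stated decomposition holds with

$$r_1=\frac{\sum_vf_v(a_v-\bar a)}{\kappa k},\qquad r_2=\frac{\sum_vf_v\xi_v-\bar f\sum_v\xi_v}{\kappa k}.$$

Because $\sum_v(a_v-\bar a)^2=k$, we have $Er_1^2\le\chi\Gamma/(\kappa^2k)=\varepsilon^2$.

Within a class, the terms $f_v\xi_v$ are martingale differences. Hence $E\|\sum_vf_v\xi_v\|\le\chi\sigma\sqrt\Gamma$. Also $E\bar f^2\le\chi\Gamma/n$ and $E\|\sum_v\xi_v\|^2\le\chi n\sigma^2$, so $E\|\bar f\sum_v\xi_v\|\le\chi\sigma\sqrt\Gamma$. Therefore

$$E\|r_2\|\le\frac{2\chi\sigma\sqrt\Gamma}{\kappa k}=\frac{2\sqrt\chi\,\varepsilon\sigma}{\sqrt k}. \qquad ∎$$
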